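# Convexity of the outer space for sums of affine fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** An outer space algorithm for the sum of affine fractional functions problem (SAFFP) branches on the reciprocals of the denominators. We ask when the set Ω of attainable reciprocal vectors is convex. This happens exactly when the polytope of denominator values is defined by inequalities with at most one positive coefficient, the constant included. In that case one second-order cone system describes Ω, and constant numerators never produce a non-global local minimum. Otherwise, whatever the linear parts of the numerators are, some choice of their constant terms produces one.

We then classify complexity when the number of ratios is part of the input. Take the denominators as variables, and fix the signs allowed in the numerators and a family of constraint polytopes. These may be rescaled and combined with bounds and inequalities $t_i\le\lambda t_j$. Every resulting class is solvable in polynomial time to exponential accuracy, or is NP-hard with a fully polynomial approximation scheme, or is NP-hard at some constant accuracy. We determine which case holds. For constant numerators of both signs, and for numerators with nonnegative coefficients, the first case holds precisely when Ω is always convex, provided P ≠ NP.

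**Keywords:** sum of affine fractional functions; outer space; hidden convexity; local minima; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

Consider the problem

$$
\text{(SAFFP)}:\quad \min\ F(z)=\sum_{m=1}^q\frac{\sum_{j=1}^n h_{mj}z_j+d_m}{t_m(z)}\quad\text{s.t.}\quad z\in\Lambda=\{z\in\mathbb R^n\mid Az\le b,\ z\ge0\},
$$

where Λ is nonempty and compact and each $t_m(z)=\sum_j g_{mj}z_j+f_m$ is positive on Λ. Applications are surveyed in [2]. Matsui [3] showed that even maximizing $1/t_1+1/t_2$ over a polytope is NP-hard.

Global methods include branch-and-bound algorithms [1, 4], approximation schemes for fixed $q$ [5, 6], and convexification techniques [7]. Li, Feng, Jiao and Shang [1] introduce the variables $s_m=1/t_m(z)$. They enclose the set

$$
\Omega=\{(1/t_1(z),\dots,1/t_q(z))\mid z\in\Lambda\}
$$

in its bounding rectangle $S^0$, subdivide $S^0$, and state an iteration bound of order $\epsilon^{-q}$. The terms $d_ms_m$ are linear in these variables and pass unchanged into their relaxation. For constant numerators, all the difficulty therefore lies in the shape of Ω. This raises our question: *when is Ω convex, and is its convexity what separates easy problems from hard ones?*

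Changes of variables are a classical source of hidden convexity, notably in geometric programming [8] and structural design [9]. Reciprocals of linear spaces have been studied algebraically [10], and Jensen [11] characterized the linear covariance models whose inverses are also linear. A related convexity question for spherical inversion is treated in [12]. Systems with one positive coefficient per row were linked to least elements by Cottle and Veinott [13]. Bodirsky, Mamino and Viola [14] found maximal tractable families of piecewise linear homogeneous costs. We know of no earlier characterization of convexity of Ω, and of no classification of the following kind for sums of ratios.

This article has two main results.

- **Theorem 1** characterizes convexity of Ω by a sign pattern, by exactness of a conic relaxation, and by the absence of non-global local minima.
- **Theorem 5** determines the complexity of every class specified by numerator signs and constraint polytopes, in the setting of Section 3.1. For example, with constant numerators of both signs, rescaled copies of $t_2\ge t_1+1$ give a polynomially solvable class. Rescaled copies of $t_2\le t_1+1$ give an NP-hard class with an approximation scheme.

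Some ideas in the proofs are borrowed. Testing a shape by the local minima of linear functions comes from the theory of tight embeddings [15]. Discretization on a lattice follows [16, 17]. Lemma 4 adapts the paired counting gadgets of Disser and Skutella [18], using folding as in [19]. A similar pairing appears in [20].

Section 2 studies Ω and its conic relaxation. Section 3 gives the algorithms and the classification. Section 4 contains examples, including a comparison with the algorithm of [1], and Section 5 concludes.

## 2. The outer space region and its conic relaxation

Products, quotients and minima of vectors are taken coordinatewise. Let $P=t(\Lambda)$, so that $\Omega=1/P$. We add coordinates $t_0=s_0=1$ whenever convenient. The cone generated by $P$ is then

$$
K=\{(\tau,\ gy+\tau f)\mid Ay\le\tau b,\ y\ge0,\ \tau\ge0\}\subset\mathbb R^{q+1},\qquad g=(g_{mj}).
$$

Call a polytope in the open positive orthant **Leontief** if it is defined by finitely many inequalities

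$$
a_0+a_1t_1+\dots+a_qt_q\ge0,
$$

in each of which at most one of $a_0,a_1,\dots,a_q$ is positive. The constant counts as a coefficient.

Let $\widehat\Omega$ be the set of $s\in S^0$ for which there are $w^0,\dots,w^q\in K$ with

$$
w^m_m=s_m,\qquad w^m_js_j\ge s_m^2\qquad(0\le m,j\le q). \tag{1}
$$

This is a second-order cone system of polynomial size, so $\widehat\Omega$ is convex. The choice $w^m=s_m^2\,t$ shows that $\Omega\subseteq\widehat\Omega$.

**Lemma 1.** Suppose that, for every $c\in\mathbb R^q$, every strict local minimizer of $\sum_m c_m/x_m$ on $P$ is global. Then $P$ is Leontief, and its affine hull is defined by equations $t_i=\lambda t_j$ with $0\le i,j\le q$.

*Proof.* For a face $G$ of $P$, put

$$
N(G)=\{a\in\mathbb R^{q+1}\mid a\cdot x\ge0\text{ on }P,\ a\cdot x=0\text{ on }G\}.
$$

This polyhedral cone spans $V^\perp$, where $V=\operatorname{span}G$. The vectors in its relative interior are positive on $P\setminus G$. We prove by induction on $\dim G$ that

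$$
\sum_{i=0}^q a_i\frac{u_i^2}{x_i}\le0\qquad(u\in G,\ a\in N(G),\ x\in P). \tag{2}
$$

If $G'$ is a proper face of $G$, then $N(G)\subseteq N(G')$. So (2) holds for $u$ on the relative boundary of $G$. Fix $u$ in the relative interior, and define

$$
B_a(y,y')=\sum_i a_iy_iy_i'/u_i .
$$

For $a\in N(G)$ we have $B_a(u,y)=a\cdot y=0$ on $V$. We also have $B_a(t,t)\le0$ at each boundary point $t$ of $G$, by induction. Every vector of $V$ is a linear combination of $u$ and at most one boundary point. Hence

$$
B_a\text{ is negative semidefinite on }V\qquad(a\in N(G)). \tag{3}
$$

By continuity it suffices to prove (2) for $a$ in the relative interior of $N(G)$. Let $V_0=\{y\in V\mid y_0=0\}$.

*Case 1: $B_a$ is negative definite on $V_0$.* This includes the case of a vertex. Put

$$
f_a(x)=-\sum_i a_i\frac{u_i^2}{x_i}=a\cdot x-\sum_i a_i\frac{(x_i-u_i)^2}{x_i},\qquad f_a(u)=0 .
$$

Suppose that $x^k\to u$ in $P\setminus\{u\}$ with $f_a(x^k)\le0$. We may assume that $(x^k-u)/\|x^k-u\|\to y$, a feasible direction at $u$. Division by $\|x^k-u\|$ gives $a\cdot y\le0$, so $y\in V_0$. Division by $\|x^k-u\|^2$, together with $a\cdot x^k\ge0$, gives $B_a(y,y)\ge0$. This is a contradiction. Thus $u$ is a strict local minimizer of $f_a$, hence a global one, which is (2).

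*Case 2: $B_a(y,y)=0$ for some nonzero $y\in V_0$.* The linear function $a'\mapsto B_{a'}(y,y)$ is nonpositive on $N(G)$ and vanishes at a relative interior point. It therefore vanishes on $N(G)$. By (3), $B_{a'}(y,x)=0$ for all $a'\in N(G)$ and $x\in V$. Thus $V$ is invariant under multiplication by $w=y/u$. By polynomial interpolation, it is invariant under multiplication by any scalar function applied coordinatewise to $w$.

In particular, the curve $t(\theta)=u/(1+\theta w)$ lies in the affine hull of $G$. Its reciprocal moves along a straight line, and $1/G$ is compact. So the curve reaches relative boundary points $t'=t(\theta')$ and $t''=t(\theta'')$ of $G$, with $\theta'<0<\theta''$. Put $D=\operatorname{diag}((t'/t'')^2)$.

Let $a'\in N(G)$. By induction, $-\sum_i a_i'(t_i')^2/x_i$ is nonnegative on $P$. It vanishes at $x=t''$, because $(t')^2/t''\in V$. Its gradient there is $Da'$, so $Da'\cdot(x-t'')\ge0$ on $P$. Moreover $Da'\in V^\perp$, since $DV\subseteq V$. Hence $Da'\in N(G)$. Exchanging $t'$ and $t''$ shows that $DN(G)=N(G)$.

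It follows that $N(G)$ is generated by eigenvectors of $D$. Indeed, its lineality space is $D$-invariant and so is spanned by eigenvectors. Its intersection with the orthogonal complement of that space is a pointed polyhedral cone, whose extreme rays are permuted by $D$. Each ray is fixed by a power of $D$, and hence by $D$, because $D$ is positive diagonal.

The entry $D_{ii}=((1+\theta''w_i)/(1+\theta'w_i))^2$ is strictly increasing in $w_i$. So each eigenvector is supported on a level set of $w$. Consequently

$$
a'=a(1+\theta'w)^2=a\,u^2/(t')^2
$$

belongs to $N(G)$. Inequality (2) for $t'$ and $a'$ is exactly (2) for $u$ and $a$. This completes the induction.

Now take $G=P$, so that $N(P)=V^\perp$, and fix $x\in P$. By (2), $u^2/x\in V$ for all $u\in K$, and therefore for all $u\in V$. Thus $V/x$ is a unital subalgebra of $\mathbb R^{q+1}$. Such an algebra consists of the vectors that are constant on the blocks of a partition. This proves the assertion about the affine hull.

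Choose one coordinate from each block, including coordinate 0, and write each facet inequality $a\cdot x\ge0$ in these coordinates. Suppose that $a_i,a_j>0$ with $i\ne j$. Some nonzero $y\in V$ satisfies $a\cdot y=0$ and vanishes in all chosen coordinates other than $i,j$. It lies in the span of the facet and has $B_a(y,y)>0$, contrary to (3). Finally, each equation $t_i=\lambda t_j$ is a pair of inequalities of the required type. Hence $P$ is Leontief. □

**Theorem 1.** Fix Λ and the denominators. The following statements are equivalent.

**(i)** Ω is convex.

**(ii)** For $h=0$ and every $d$, each local minimizer of the SAFFP is global.

**(iii)** There is a matrix $h$ such that, for every $d$, each local minimizer of the SAFFP is global.

**(iv)** $P$ is Leontief.

**(v)** $K$ is closed under coordinatewise minima.

**(vi)** $\Omega=\widehat\Omega$.

*Proof.* (i) ⇒ (ii). For $0<\theta\le1$, the map $t$ sends $z+\theta(\Lambda-z)$ onto $t(z)+\theta(P-t(z))$, which is a neighborhood of $t(z)$ in $P$. So a local minimizer $z$ gives a local minimizer of $d\cdot s$ on the convex set Ω.

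(ii) ⇒ (iii) is immediate.

(iii) ⇒ (iv). Suppose that $P$ is not Leontief. By Lemma 1, some function $\psi(x)=\sum_m c_m/x_m$ has a strict local minimizer $u$ that is not global. Choose $r>0$ such that $\psi(x)>\psi(u)$ whenever $x\in P$ and $0<\|x-u\|\le r$. Take any $h$ and let $d=Mc$. Then $F(z)-M\psi(t(z))$ is bounded independently of $M$.

For large $M$, a minimizer of $F$ on $\{z\in\Lambda:\|t(z)-u\|\le r\}$ therefore satisfies $\|t(z)-u\|<r$, and is a local minimizer on Λ. Its value is at least $M\psi(u)-O(1)$, so it is not global.

(iv) ⇒ (v). The set $K\setminus\{0\}$ consists of the positive solutions of the homogeneous inequalities $a\cdot x\ge0$. Suppose that only $a_i$ can be positive, and let $u,u'\in K$ with $u_i\le u_i'$. Then $a\cdot\min(u,u')\ge a\cdot u\ge0$.

(v) ⇒ (vi). By (1), the vector $w^m/s_m^2\in K$ is at least $1/s$, with equality in coordinate $m$. Hence $1/s=\min_m w^m/s_m^2\in K$. Its zeroth coordinate is 1, so $s\in\Omega$.

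(vi) ⇒ (i) holds because $\widehat\Omega$ is convex. □

**Remark 1.** Condition (v) says that $\log P$ is tropically convex in the sense of [21]. The conditions concern the image $P$, and Λ itself need not have any special sign pattern.

For general numerators, the outer problem is to minimize over Ω the function

$$
\varphi(s)=\min\{F(z)\mid z\in\Lambda,\ t(z)=1/s\}.
$$

The next theorem shows that convex outer problems with nonconstant denominators are built from constant numerators alone.

**Theorem 2.** Suppose that no denominator is constant on Λ. If Ω and φ are convex, then φ is the maximum of finitely many affine functions of $s$.

*Proof.* By Lemma 1, the affine hull of $P$ is defined by equations $t_i=\lambda t_j$ with $i,j\ge1$. So Ω has nonempty interior in a linear subspace of $\mathbb R^q$, and we work in that subspace.

The linear program defining $\varphi(s)$ has a basic optimal solution, and each of the finitely many basic solutions is affine in $t=1/s$. Thus at every point φ equals one of finitely many functions $c\cdot s+\rho(s)$, where ρ is a linear combination of the quotients $s_m/s_j$. Since φ is continuous on the interior of Ω, it locally equals one such function on a dense open subset.

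There ρ is convex and homogeneous of degree zero. Euler's identity gives $\nabla^2\rho\,s=-\nabla\rho$ and $s^T\nabla^2\rho\,s=0$. Semidefiniteness forces $\nabla\rho=0$ on an open set, so the rational function ρ is constant.

An affine function that agrees with the convex function φ on an open set is a global minorant. So φ equals the maximum of these finitely many minorants on a dense set, and hence on the interior. Compactness of Λ makes φ lower semicontinuous. Being convex, it is then continuous along segments, so equality extends to the boundary. □

## 3. Global algorithms and their complexity

### 3.1. Problem classes

From now on all data are rational, $L$ is the input length, and $q$ is part of the input. We take the denominators as variables and write

$$
F(t)=\sum_{m=1}^q\frac{d_m+\sum_{j\ne m}e_{mj}t_j}{t_m},\qquad t\in P, \tag{4}
$$

where $j$ ranges over $1,\dots,q$. Every SAFFP takes this form after the ratios $0/(1+z_j)$ are appended.

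Let $F^{\rm abs}$ be (4) with each coefficient replaced by its absolute value. For $0<\eta<1$, an **η-solution** is a rational point $t\in P$ such that

$$
F(t)\le F(u)+\eta F^{\rm abs}(u)\qquad\text{for all }u\in P.
$$

If all coefficients have the same sign, this is the usual relative error. Unless all coefficients vanish, $F^{\rm abs}$ lies between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. So time polynomial in $L$ and $\log(1/\eta)$ has the same meaning for absolute error.

Let Γ be any family of nonempty rational polytopes, each in an open positive orthant. A **Γ-system** is a feasible system consisting of:

- bounds $0<\underline t_m\le t_m\le\overline t_m$ for all $m$;
- any number of inequalities $t_i\le\lambda t_j$;
- any number of constraints $(\lambda_1t_{i_1},\dots,\lambda_kt_{i_k})\in R$, where $R\in\Gamma$ is given by inequalities.

The multipliers are positive rationals, and indices may repeat or equal 0. Constraints of the first two kinds are linear in both $t$ and $s$.

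A **class** consists of the problems (4) over Γ-systems, with prescribed allowed signs for the $d_m$ and for the $e_{mj}$. Zero is always allowed. Since a variable can be fixed at 1, we may assume that each sign allowed for $e$ is allowed for $d$. We call a class:

- **easy** if an η-solution can be found in time $\operatorname{poly}(L,\log(1/\eta))$;
- **intermediate** if one can be found in time $\operatorname{poly}(L,1/\eta)$, but not in time $\operatorname{poly}(L,\log(1/\eta))$ unless P = NP;
- **hard** if finding one is NP-hard for some constant $\eta>0$.

A set is *min-closed* if it is closed under coordinatewise minima. It is a *sublattice* if it is also closed under maxima. Table 1 lists all sign choices except the zero objective, and the rest of this section proves it.

**Table 1.** Complexity of the classes.

| Row | Numerators | Complexity |
|---|---|---|
| 1 | $e=0,\ d\ge0$ | easy |
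| 2 | $e=0,\ d\le0$ | easy if all $R\in\Gamma$ are min-closed; otherwise hard |
| 3 | $e=0$, $d$ arbitrary | easy if all $R$ are Leontief; otherwise intermediate if all $R$ are sublattices; otherwise hard |
| 4 | $e\ge0,\ d\ge0$ | as in row 3 |
| 5 | $e\ge0$, $d$ arbitrary | intermediate if all $R$ are sublattices; otherwise hard |
| 6 | negative $e_{mj}$ allowed | hard |

### 3.2. Algorithms without branching

**Theorem 3.** Let $P$ be given by inequalities or as an affine image of a polytope so given. An η-solution of (4) can be found in time $\operatorname{poly}(L,\log(1/\eta))$ under each of the following assumptions:

**(a)** $e=0$ and $d\ge0$;

**(b)** $e=0$ and Ω is convex;

**(c)** $d,e\ge0$ and Ω is convex;

**(d)** $e=0$, $d\le0$ and $P$ is min-closed.

*Proof.* In (d), the least element of $P$ is optimal, and it is found by minimizing $\sum_m t_m$.

In the other cases we may assume that $P$ is not a point. Use linear programming to find a maximal set $J$ of coordinates whose projection $P_J$ is full-dimensional. The other coordinates are affine functions of $t_J$. In (b) and (c), each is constant or a multiple of one coordinate in $J$, by Lemma 1.

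Put $x=\chi(t_J)$, where $\chi(t)$ is $t$, $1/t$ and $\log t$ in the three respective cases. Then $C=\chi(P_J)$ is convex. In (c), this follows because a Leontief inequality becomes $\sum_{j\ne i}|a_j|\exp(x_j-x_i)\le a_i$, with $x_0=0$. The objective is a sum of convex reciprocal, linear or exponential functions of affine forms in $x$. Continuing these by tangent lines outside their relevant ranges gives a convex function on the whole space, with Lipschitz constant $2^{\operatorname{poly}(L)}$.

We use [22, Theorem 4.3.13]. Its input is a convex body with known inner and outer balls and a weak membership oracle, together with an approximate value oracle for a convex function. In oracle-polynomial time it returns a point within δ of the body. The value at that point is at most δ above the value at any point lying δ-deep in the body.

Linear programming gives a ball in $P_J$ with data of polynomial length. Near the bounding box of $P_J$, the map χ is bi-Lipschitz with constants $2^{\operatorname{poly}(L)}$. This supplies the two balls for $C$; let $r$ be the inner radius. Weak membership is decided by rounding $\chi^{-1}(x)$ and solving a linear program, after rejecting points outside a slightly enlarged bounding box.

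Move the returned point toward the inner center by the fraction $2\delta/r$. It is then δ-deep in $C$, so a sufficiently accurate rational approximation of its preimage is feasible. The same move makes an optimizer δ-deep. The total error is at most $2^{\operatorname{poly}(L)}\delta$, and $\delta=\eta\,2^{-\operatorname{poly}(L)}$ suffices. □

Now let $P$ be a sublattice and let $e\ge0$. Write $F=F^+-F^-$, where $F^+$ and $-F^-$ collect the positive and negative terms. The algorithm is as follows.

**Step 0.** Set $\delta=1/\lceil3/\eta\rceil$. Let $\tau_{m,r}=\underline t_m(1+\delta)^r$, and let the index $k_m$ run from 0 until $\tau_{m,k_m}\ge\overline t_m$. Define

$$
C(k)=\prod_m[\tau_{m,k_m},\tau_{m,k_m+1}],\qquad\mathcal L=\{k\mid C(k)\cap P\ne\emptyset\}.
$$

Let $\tau(k)$ be the lower corner of $C(k)$.

**Step 1.** For each $(m,r)$, find the least element of $\{k\in\mathcal L\mid k_m\ge r\}$, or find that this set is empty.

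**Step 2.** Minimize $F_\delta(\tau(k))$ over $\mathcal L$, where $F_\delta=(1+\delta)F^+-(1+\delta)^{-1}F^-$.

**Step 3.** Return a rational point of $C(k)\cap P$ for the minimizing $k$.

**Theorem 4.** If $P$ is a sublattice and $e\ge0$, this algorithm returns an η-solution in time $\operatorname{poly}(L,1/\eta)$.

*Proof.* If $t\in C(k)$ and $t'\in C(k')$, then $\min(t,t')\in C(\min(k,k'))$, and likewise for maxima. So $\mathcal L$ is a sublattice, with $O(L/\eta)$ values per coordinate.

Step 1 needs only linear programs. Coordinate $j$ of the least element is the least $r'$, with $r'\ge r$ if $j=m$, for which $P$ meets $\{t_m\ge\tau_{m,r},\ t_j\le\tau_{j,r'+1}\}$.

The mixed second derivatives of $F_\delta$ are nonpositive, so $F_\delta$ is submodular. Encode $k$ by the set $\{(m,r)\mid r\le k_m\}$. Then $\mathcal L$ becomes a family closed under union and intersection, and Step 1 gives its least member and the least member containing each element. From these data a submodular function can be minimized over the family in polynomial time [23, Section 6].

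For $t\in C(k)$, the values of each term at $t$ and at $\tau(k)$ differ by a factor of at most $1+\delta$. Hence

$$
F(t)\le F_\delta(\tau(k))\le F(t)+3\delta F^{\rm abs}(t).
$$

Apply the left inequality to the output and the right inequality to any $u\in P$. □

### 3.3. Local structure of the constraints

Call a half-plane whose boundary passes through $(1,1)$ **definable** if, near $(1,1)$, it coincides with a coordinate projection of a Γ-system.

**Lemma 2.** Let $R\in\Gamma$. All constants below are rational.

**(a)** If $R$ is not Leontief, then $t_2-1\ge\gamma(t_1-1)$ is definable for some $\gamma\notin[0,1]$.

**(b)** If $R$ is not min-closed, the same holds with $\gamma<0$.

**(c)** If $R$ is not a sublattice, then $\sigma[(t_1-1)+\kappa(t_2-1)]\le0$ is definable for some $\sigma=\pm1$ and $0<\kappa\le1$.

*Proof.* Choose a maximal coordinate set $J$ with $R_J$ full-dimensional. Then $R$ is described by the facet inequalities of $R_J$ and by pairs $t_i\ge\ell_i(t_J)$, $t_i\le\ell_i(t_J)$ for $i\notin J$, with $\ell_i$ affine.

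Each inequality $a\cdot t\ge0$ in this list coincides with a projection of a Γ-system near some positive rational point of its boundary. For a facet, use $R_J$ near a relative interior point of the facet. For $t_i\ge\ell_i(t_J)$, add a variable $t_i'\ge t_i$ with loose bounds, project onto $(t_J,t_i')$, and work above an interior point of $R_J$. The reverse inequality is similar. Rescale so that the point is $(1,\dots,1)$. The signs are unchanged, and now $\sum_{i\ge0}a_i=0$.

An inequality with at most one positive coefficient among the indices $i\ge1$ defines a min-closed set. So if $R$ is not min-closed, some listed inequality has two. Fixing all other variables at 1 proves (b). If $R$ is not max-closed, we similarly find two negative coefficients. In either case (c) follows, after exchanging the two variables if necessary.

For (a), take an inequality with two positive coefficients, the constant included, and choose $i\ge1$ with $a_i>0$. Split the other indices into those with nonnegative coefficients and those with negative coefficients. The two sums of coefficients are $\alpha>0$ and $-(\alpha+a_i)$. Set the variables in the part containing index 0 equal to 1. Identify those in the other part with a new $t_1$, and rename $t_i$ as $t_2$. This gives $\gamma=-\alpha/a_i<0$ or $\gamma=1+\alpha/a_i>1$. □

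A function on an interval around 1 is **expressible** in a class if, up to a rational constant, it results from an instance by minimizing over all variables but one. Such functions can be added, multiplied by positive rationals, and applied to rescaled variables.

We need smooth expressible functions $U_\pm$ with $U_\pm'(1)=\pm1$. In rows 2, 3 and 5, take $U_+=-1/t$. In rows 3 and 5, take $U_-=1/t$. In row 4, take $U_\pm=\nu t^{\pm1/\nu}$ for a fixed integer $\nu\ge2$. These last functions are expressible in rows 4 and 5. Indeed, the arithmetic–geometric mean inequality gives, for $t\in[1/2,2]$,

$$
\nu t^{1/\nu}=\min_{y\in[1/2,2]^{\nu-1}}\Big(\frac t{y_1}+\frac{y_1}{y_2}+\dots+\frac{y_{\nu-1}}1\Big),
$$

and inverting each quotient gives $\nu t^{-1/\nu}$.

A **hill** is a smooth function $W$ near 1 with $W'(1)=0$ and $W''(1)<0$, where $W(1)$ and $W''(1)$ are rational.

**Lemma 3.** A hill is expressible in row 2 if some $R$ is not min-closed, in rows 3 and 4 if some $R$ is not Leontief, and always in row 5.

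*Proof.* In row 5, use $W=2t^{-1/2}-t^{-1}$, which has $W''(1)=-1/2$.

Otherwise take γ from Lemma 2, with $\gamma<0$ in row 2. Minimizing the increasing function $U_+(t_2)$ over the definable half-plane, within small bounds, expresses $U_+(1+\gamma(t-1))$. Put

$$
W(t)=U_+(1+\gamma(t-1))+\begin{cases}|\gamma|\,U_+(t),&\gamma<0,\\ \gamma\,U_-(t),&\gamma>1.\end{cases}
$$

Then $W'(1)=0$. In rows 2 and 3, $W''(1)=-2\gamma(\gamma-1)<0$. In row 4,

$$
W''(1)=-\gamma(\gamma-1)+(\gamma^2+|\gamma|)/\nu,
$$

which is negative for a large enough fixed ν. □

### 3.4. Complexity results

**Lemma 4.** If $U_+$, $U_-$ and a hill $W$ are expressible, then the class is not easy unless P = NP.

*Proof.* We reduce from PARTITION: given positive integers $p_1,\dots,p_r$, decide whether some signed sum $\sum_k\pm p_k$ is zero. Put

$$
T=1+\sum_kp_k,\qquad c_k=2^{r-k}T,\qquad c_k'=c_k+p_k,\qquad X=2\sum_kc_k'.
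$$

In both sequences, each term exceeds the sum of the later ones. A solution of PARTITION gives a common signed sum of $c$ and $c'$. Conversely, a common signed sum gives a signed sum of $p$ that is divisible by $T$, and hence is zero.

For the sequence $c$, introduce variables $x,\alpha_k,\beta_k\in[-X,X]$ with $\alpha_0=x$ and $\beta_0=0$. Impose

$$
\alpha_k+c_k\ge\max(\alpha_{k-1},\beta_{k-1}),\quad\beta_k\le\min(\alpha_{k-1},\beta_{k-1})\quad(1\le k\le r),\qquad\alpha_r=\beta_r. \tag{5}
$$

With $u_k=\alpha_k-\beta_k$, these imply $u_k+c_k\ge|u_{k-1}|$. Therefore, under (5),

$$
E_c:=\sum_{k=1}^r(2c_ku_k+c_k^2)-x^2=\sum_{k=1}^r\big[(u_k+c_k)^2-u_{k-1}^2\big]\ge0.
$$

If $E_c=0$, backward induction from $u_r=0$ shows that $x$ is a signed sum of $c$. Conversely, let $x$ be a signed sum and take equality in the inequalities of (5). Then $u_k=|u_{k-1}|-c_k$ is a signed sum of $c_{k+1},\dots,c_r$. So $u_r=0$ and $E_c=0$, and all variables lie in $[-X,X]$.

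Make a second copy for $c'$ with the same $x$, and let $y$ list all the variables. The constraints have the form $y_i+\omega\le y_j$, with integers $|\omega|\le X$. Choose an integer $M$ of polynomial length with $M\ge1+|E_c+E_{c'}|$ on the box. Summing over the constraints, define

$$
\Phi(y)=E_c+E_{c'}+M\sum\max(y_i+\omega-y_j,0)=\ell(y)-2x^2+M\sum\max(y_i+\omega,y_j),
$$

where ℓ is affine with integer coefficients.

The hyperplanes $y_i+\omega=y_j$ cut the box into cells on which Φ is concave. The cells have integer vertices, by total unimodularity. At an integer point, either a constraint is violated and $\Phi\ge1$, or $\Phi=E_c+E_{c'}$ is a nonnegative integer. Thus $\min\Phi=0$ for a yes-instance and $\min\Phi\ge1$ otherwise.

It remains to simulate Φ within the class. Subtract constants so that $U_\pm(1)=W(1)=0$. Put $t_i=1+\theta y_i$, with $\theta X$ small, and make three replacements.

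- Replace a linear term $\pm\mu y_i$, where $\mu>0$, by $\mu U_\pm(t_i)/\theta$.
- Replace $M\max(y_i+\omega,y_j)$ by $MU_+(t')/\theta$. Here $t'\in[1-3\theta X,1+3\theta X]$ is a new variable with $t'\ge(1+\theta\omega)t_i$ and $t'\ge t_j$.
- Replace $-2x^2$ by $4W(1+\theta x)/(\theta^2|W''(1)|)$.

Minimize over the auxiliary variables. By Taylor's formula, the result differs from Φ by a known rational constant and an error $O(\theta(M'X^2+X^3))$. Here $M'$ is the sum of the absolute coefficients of the linear and maximum terms, and the implied constant depends only on $U_\pm$ and $W$.

A rational θ of polynomial length makes this error at most $1/4$. The optimal values for yes- and no-instances are then separated by $1/2$. An η-solution with $\log(1/\eta)$ polynomial decides between them. □

**Remark 2.** The reduction uses the hill only once. So at most one constraint from Γ is needed, and all the others are bounds or inequalities $t_i\le\lambda t_j$.

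**Lemma 5.** If a hill $W$ is expressible and some $R\in\Gamma$ is not a sublattice, then the class is hard.

*Proof.* In cubic graphs, it is NP-hard to approximate a maximum independent set within some constant factor less than 1 [24]. Let such a graph have $r$ vertices and independence number $\alpha\ge r/4$.

Take σ and κ from Lemma 2(c). Put $\xi=1/(1+\kappa)$ and $\zeta=(1+\xi)/4$, so that $\xi<2\zeta<1$. For each vertex $v$, let $t_v=1+\sigma\theta x_v$ with $0\le x_v\le1$, where $\theta>0$ is a small rational constant.

For each edge $uv$, oriented arbitrarily, apply the definable half-plane to $(t_u,t_v)/(1+\sigma\theta\xi)$. For small θ, this imposes exactly $x_u+\kappa x_v\le1$. Incidence vectors of independent sets are therefore feasible. For every feasible $x$, the set $I(x)=\{v\mid x_v>\xi\}$ is independent.

Give each vertex the cost

$$
\psi(x)=W\Big(\frac{1+\sigma\theta x}{1+\sigma\theta\zeta}\Big)-W\Big(\frac1{1+\sigma\theta\zeta}\Big)=\tfrac12|W''(1)|\,\theta^2x(2\zeta-x)+O(\theta^3).
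$$

Fix θ so small that ψ is concave on $[0,1]$, $\psi(\xi)>0$, and $\psi(1)=-\delta<0$. Since $\psi(0)=0$, we have $\psi\ge0$ on $[0,\xi]$ and $\psi\ge-\delta$ on $[0,1]$.

In the resulting instance, $F^{\rm abs}\le Cr$ for a constant $C$. An η-solution therefore satisfies

$$
-\delta|I(x)|\le\sum_v\psi(x_v)\le-\delta\alpha+\eta Cr.
$$

Hence $|I(x)|\ge(1-4C\eta/\delta)\alpha$, which is NP-hard to achieve for a small constant η. □

**Theorem 5.** For every family Γ and every sign choice, the class defined in Section 3.1 has the complexity given in Table 1.

*Proof.* Each of the properties Leontief, min-closed and sublattice passes from the members of Γ to every Γ-system. So Theorems 1, 3 and 4 give all the algorithms in the table. Lemmas 3 and 4 give the lower bounds in the intermediate cases. Lemmas 3 and 5 give the hard cases of rows 2–5.

For row 6, take a graph with edge set $E$ and minimize $-\sum_{uv\in E}(t_u/t_v+t_v/t_u)$ on $[1,2]^q$. The objective is concave in each variable, so any point can be rounded to a vertex without increasing it. At a vertex its value is $-2|E|-\frac12\mathrm{cut}$. Also $F^{\rm abs}\le\frac52|E|$, and a maximum cut has at least $|E|/2$ edges. Thus an η-solution gives a cut of at least $1-10\eta$ times the maximum. Achieving any constant factor above $16/17$ is NP-hard [25]. □

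## 4. Examples

The following examples are analytic, and no numerical experiments are involved.

**Problem 1.** Let Γ consist of the listed inequalities, each intersected with a cube $[1,5]^k$. Table 2 follows from Theorem 5 by inspecting the facets.

**Table 2.** Complexity for the numerators of rows 3 and 4.

| Γ | Ω always convex | Complexity |
|---|---|---|
| $t_2\ge t_1+1$, $\ t_1+t_2\le3$ and $\ t_1\ge t_2+t_3$ | yes | easy |
| $t_2\le t_1+1$ | no | intermediate |
| $t_2\le t_1+1$ and $t_1+t_2\le3$ | no | hard |
| $t_1+t_2\ge3$ | no | hard |

**Problem 2.** For $q\ge2$, consider

$$
\min\ \sum_{m=1}^q\frac1{z_m}\quad\text{s.t.}\quad\sum_{m=1}^qz_m\le q,\quad\tfrac12\le z_m\le\tfrac32 .
$$

The optimal value is $q$. The polytope is Leontief, so (1) is exact and Theorem 3 applies. We show that, for $0<\epsilon\le1/2$, the number $I$ of iterations of the algorithm in [1] nevertheless satisfies

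$$
1+(2q+1)I\ \ge\ (13q\sqrt\epsilon)^{-(q-1)}. \tag{6}
$$

On a rectangle that meets Ω, the affine relaxation of [1] has value $\sum_m\underline s_m$, the sum of the coordinates of the lower corner. The region reduction removes only rectangles for which this sum is at least the current upper bound. So at termination $S^0$ is covered by at most $1+(2q+1)I$ discarded rectangles, and those meeting Ω satisfy $\sum_m\underline s_m\ge q-\epsilon$.

Let $r=\lfloor1/(13q\sqrt\epsilon)\rfloor$. Consider the $(2r+1)^{q-1}$ points $z=\mathbf 1+9\epsilon y$, where $y\in\mathbb Z^q$, $\sum_my_m=0$, and $|y_m|\le r$ for $m<q$. Since $\|y\|\le qr$, they are feasible, and

$$
\sum_m\frac1{z_m}-q=\sum_m\frac{(z_m-1)^2}{z_m}\le162\,\epsilon^2q^2r^2\le\epsilon .
$$

If $1/z$ lies in a discarded rectangle, each of its coordinates thus exceeds that of the lower corner by at most $2\epsilon$. But the reciprocals of two distinct points differ by at least $4\epsilon$ in some coordinate. So each rectangle contains at most one of them, and (6) follows.

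## 5. Conclusions

The reciprocal outer space region is convex exactly when the denominators range over a Leontief polytope. Every other polytope produces a non-global local minimum for suitable numerator constants. For the classes of Section 3.1 with constant numerators of both signs, or with nonnegative coefficients, the same condition decides solvability in time polynomial in $L$ and $\log(1/\eta)$, unless P = NP. Among the remaining classes with these numerators, only those built from sublattices admit an approximation scheme, under the same assumption.

These are worst-case statements about classes, and individual nonconvex instances may still be easy. We leave open the complexity of recognizing convexity of Ω when $P$ is given only as an image of Λ.
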